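# Flow-induced breathing pulses in an excitable medium with slow recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nerve pulse deforms its axon and thereby moves the fluid that carries its own controller. Misselwitz, Lafon, Julien and Alim added this flow to the FitzHugh–Nagumo model and found that it narrows the pulse at nearly fixed velocity. We determine what ends this control. For every threshold $0<a<1/2$, monostable kinetics and sufficiently slow recovery, we prove that positive coupling makes the fast pulse spectrally unstable before its width can be tuned to zero. The onset lies below a constant independent of $a$, although for small $a$ steady pulses persist up to couplings of order at least $a^{-2}$. The first instability is oscillatory, and time-periodic pulses with small modulation amplitude bifurcate from it. Their back oscillates, while the oscillation of their front is exponentially smaller. No spectral hypothesis or numerical input is used. The stability of the breathing pulses is left open.

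## I. Introduction

The Hodgkin–Huxley equations [1] and their reduction by FitzHugh and Nagumo [2] describe a nerve signal as a pulse of fixed shape and velocity. For slow recovery the fast FitzHugh–Nagumo pulse is known to be stable [3]. A real pulse, however, also deforms the wall of the axon [4], and so drives a flow.

Misselwitz, Lafon, Julien and Alim [5] let the gradient of the propagator drive a flow that advects the controller. Formal asymptotics and simulations led them to conclude that this coupling tunes the width of the pulse independently of its velocity. Their analysis assumes a rigidly travelling pulse. It leaves open how far the control extends and what happens at its limit.

Oscillating pulses are known in other settings. They arise with a diffusing inhibitor [6], and oscillating pulse backs have been computed for other kinetics [7]. The closest rigorous work on systems that combine diffusion with nonlinear transport is that of Texier and Zumbrun on shocks and detonations [8]. They derive a Hopf bifurcation from the hypothesis that a simple pair of eigenvalues crosses the imaginary axis transversally.

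Here we prove that, for slow recovery, the flow of Ref. [5] destabilizes the fast pulse and creates breathing pulses. The main step is to show that the back becomes unstable as the flow piles up controller inside it. We then obtain periodic solutions without assuming that the crossing is simple, transversal or nonresonant.

Several tools are borrowed. The steady pulses are built as in Ref. [9]. The inference that a persistently simple zero eigenvalue forces any instability to be oscillatory appears in Ref. [8]. Our change of variables adapts a device from viscous gas dynamics [10], and the degree argument is a version of those in Ref. [11].

## II. Results

### A. FitzHugh–Nagumo model with an advected controller

After scaling the diffusivity to one, the model of Ref. [5] reads
$$
u_t=u_{xx}+f(u)-v,\qquad v_t+\eta\,(vu_x)_x=\epsilon(u-\gamma v),\tag{1}
$$
with $f(u)=u(1-u)(u-a)$. Our $\epsilon,\gamma,\eta$ are $b,\gamma/b,\eta/D_u$ in the notation of Ref. [5]. Throughout,
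$$0<a<\tfrac12,\qquad 0<\gamma<4/(1-a)^2,\qquad \eta\ge0 .$$
The upper bound on $\gamma$ is the condition for monostability. We write $c_0=(1-2a)/\sqrt2$.

The variable $z=ve^{\eta u}$ removes the second derivative from the controller equation. Substituting $u_{xx}=u_t-f(u)+v$ gives the equivalent system
$$
u_t=u_{xx}+f(u)-e^{-\eta u}z,\qquad z_t+\eta u_xz_x=\Gamma(u,u_x,z),\tag{2}
$$
where
$$\Gamma(u,p,z)=\eta z\big(\eta p^2+f(u)-e^{-\eta u}z\big)+\epsilon\big(ue^{\eta u}-\gamma z\big).$$

As a preliminary we need the steady pulses.

**Proposition 1.** *There are a finite number $\eta_*(a)\ge2(1-2a)^2/a^2$ and a continuous, strictly decreasing function $\ell>0$ on $[0,\eta_*)$, tending to zero at $\eta_*$, with the following property. For each $\bar\eta<\eta_*$ and all small $\epsilon>0$, the classical fast pulse continues to a family of exponentially localized pulses $(U,V)(x-c_\eta t)$, analytic in $\eta\in[0,\bar\eta]$. As $\epsilon\to0$, we have $c_\eta\to c_0$ and $\epsilon\,|\{U>1/2\}|\to\ell(\eta)$.*

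We call a pulse *unstable* if its linearization in the comoving frame has an eigenvalue with positive real part.

**Theorem 2.** *There is $\eta_1(a)<\eta_*(a)$, bounded above by an absolute constant, with the following property. Given $a$, $\gamma$ and $\bar\eta\in(\eta_1,\eta_*)$, there is $\delta>0$ such that for all sufficiently small $\epsilon>0$:*

*(i) For every $\eta\in[\eta_1,\bar\eta]$ the pulse has an eigenvalue with real part at least $\delta$.*

*(ii) There are $\eta_H\in[\delta,\eta_1)$ and $\omega_H\in[\delta,1/\delta]$ such that no pulse with $\eta\le\eta_H$ is unstable, and eigenvalues enter the right half-plane through $\pm i\omega_H$ as $\eta$ passes $\eta_H$.*

*(iii) For every sufficiently small $\rho>0$, depending on $\epsilon$, there is a coupling $\eta$ at which (1) has a classical solution $(u,v)(x-ct,\omega t)$ that is exponentially localized in its first argument and $2\pi$-periodic in its second. As $\rho\to0$, we have $(\eta,\omega,c)\to(\eta_H,\omega_H,c_{\eta_H})$, and the profile tends uniformly to the steady pulse.*

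*(iv) For these solutions, each level $u=h\in[\frac14,\frac12]$ is attained at exactly two points, $ct+\xi_b(h,t)<ct+\xi_f(h,t)$. Let $A_b$ and $A_f$ be the maxima over $h$ of the oscillations in time of $\xi_b$ and $\xi_f$. Then $A_b$ is of exact order $\rho$ as $\rho\to0$, and*
$$A_f\le e^{-\delta/\epsilon}A_b .$$
*In particular, at some level the width $\xi_f-\xi_b$ is a nonconstant periodic function of time.*

### B. Flow compresses the controller in the pulse back

Put $\xi=x-ct$ and $s=c-\eta U'$, the speed at which fluid passes through the wave. At $\epsilon=0$ the flux $sV$ is constant across a jump, so
$$
U''+cU'+f(U)=V,\qquad V=cw/s,\qquad s>0 .\tag{3}
$$
Here $w$ is the controller level on both sides. An increasing solution, written as $U'=p(U)$, satisfies
$$
pp_u=-cp-f(u)+\frac{cw}{c-\eta p}.\tag{4}
$$
At a critical point of $p$ we have $pp_{uu}=-f'(u)$. Local maxima therefore lie in the interval $\{f'\ge0\}$, and no local minimum lies in its interior. Hence $p$ has at most one local maximum. For any increasing connection, $U'$ and $V$ are unimodal.

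Take $c=c_0$. For $w=0$, Eq. (3) has the front $Q=(1+e^{\xi/\sqrt2})^{-1}$, with $-Q'=g_0(Q)$ and $g_0(u)=u(1-u)/\sqrt2$. Let $u_i=(1+a)/3$ and $w_0=2f(u_i)$. For $0\le w\le w_0$, the equation $f=w$ has simple roots $u_-<u_m<u_+$, with $u_-\le0$ and $u_+>2/3$. At $\eta=0$, the reflected front $2u_i-Q$ is a back with $w=w_0$.

Let $g_-$ and $g_+$ be the positive solutions of (4) with $w=0$ that leave $u=0$ and enter $u=1$, respectively. With $F(u)=\int_0^uf$,
$$
\tfrac12g_-^2=-F-c\int_0^ug_-,\qquad \tfrac12g_+^2=F(1)-F+c\int_u^1g_+ .\tag{5}
$$
The function $g_0$ satisfies both identities with $-c$ in place of $c$. Hence $g_-<g_0<g_+$.

Since $F(1)>0$, the graph of $g_-$ returns to zero before $u=1$. Let $P=g_-(u_1)$ be its maximum. Then $cP=-f(u_1)$ and $f'(u_1)\ge0$. It follows that $u_1<a$ and that $cP+f>0$ on $(u_1,1)$. The function $g_+$ decreases on $[a,1]$ and exceeds $P$ at $1/2$, so $g_+(u_2)=P$ at a unique $u_2\in(1/2,1)$. Define
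$$\eta_*=c_0/P .$$
The inequality $cP\le a^2/4$ gives the lower bound in Proposition 1.

Let $U_*$ be the increasing function with $U_*(0)=1/2$ whose slope is $g_-$ below $u_1$, is $P$ between $u_1$ and $u_2$, and is $g_+$ above $u_2$. Define $\xi_1,\xi_2$ by $U_*(\xi_j)=u_j$, and put
$$V_*=\big(cP+f(U_*)\big)\mathbf 1_{(\xi_1,\xi_2)} .$$
This profile describes a plug of controller moving exactly with the back.

**Lemma 3.** *There is an analytic decreasing bijection $w:[0,\eta_*)\to(0,w_0]$ such that (3), with $c=c_0$ and $w=w(\eta)$, has an increasing solution from $u_-$ to $u_+$. The connection breaks transversally when $w$ varies. Normalize $U(0)=1/2$. As $\eta\to\eta_*$, we have $U\to U_*$ in $C^1_{\rm loc}$ and $V\to V_*$ boundedly almost everywhere.*

*Proof.* Fix $0<w<w_0$, and follow to the left the positive solution of (4) that enters $u_+$. It cannot reach $p=c/\eta$, because $p_u>0$ near that line.

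At $\eta=0$ it lies above the reflected front, by comparison, so it reaches $u_-$ with $p>0$. For large $\eta$ it cannot reach $u_-$, since integrating (4) over $(u_-,u_m)$ would give
$$\frac{c^2}{2\eta^2}\ge\int_{u_-}^{u_m}(w-f)\,du-O(1/\eta).$$
Overshooting $u_-$ is an open condition in $\eta$. So is stopping short: the orbit then either crosses $p=0$ transversally or tends to $(u_m,0)$, which in that case is a hyperbolic node. Some $\eta$ therefore gives a connection. It is unique by comparison, because the right side of (4) increases with $\eta$.

The Melnikov integral for a parameter is the integral of the corresponding derivative of that right side against $\sigma U'$, where
$$\sigma=\exp\int_0^\xi(c-\eta V/s).$$
It is positive for both $w$ and $\eta$. Thus $\eta(w)$ is analytic, $\eta'(w)<0$ and $\eta(w_0)=0$.

Now let $w\to0$. Comparison gives $p>g_-$ on $(0,u_1]$, so $c/\eta>P$. Suppose that $c/\eta$ had a limit larger than $P$. Then the last term of (4) would tend smoothly to zero near the graph of $g_-$. That orbit crosses $p=0$ transversally or ends in the sink $(a,0)$, so the orbit leaving $u_-$ would stop short of $u_+$. Hence $c/\eta\to P$.

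Continuous dependence gives $p\to g_-$ below $u_1$ and $p\to g_+$ above $u_2$. In between, unimodality and $p<c/\eta$ force $p\to P$ uniformly. Thus $U\to U_*$ in $C^1_{\rm loc}$, and (3) gives $V\to V_*$ in distributions. At its maximum $V=cU'+f(U)$, so $V$ is uniformly bounded. It is also unimodal, and Helly's theorem gives convergence almost everywhere. ∎

### C. Steady pulses exist along the whole family of backs

With $W=sV/c$, travelling waves of (1) solve
$$
U'=p,\quad p'=-cp-f(U)+V,\quad W'=-\frac\epsilon c(U-\gamma V),\quad c'=0,\tag{6}
$$
where $V=cW/(c-\eta p)$. The surfaces $M_\pm=\{U=u_\pm(W),\ p=0\}$ consist of saddles. They persist for small $\epsilon$, together with their stable and unstable manifolds [12].

We use the exchange lemma in the following form [9,13]. Suppose that an invariant three-manifold meets $W^s(M_+)$ transversally at $\epsilon=0$, along fibers whose base points form a curve transversal to the slow flow. Then, after following $M_+$ for a time of order $1/\epsilon$, it leaves $C^1$-close to $W^u(M_+)$.

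Let $\mathcal W^u$ and $\mathcal W^s$ be the unions over $c$ of the unstable and stable manifolds of the rest state. On $M_-$ the slow flow leads away from the rest state, so $\mathcal W^u=W^u(M_-)$ there. By Lemma 3 this manifold meets $W^s(M_+)$ transversally along the backs. On $M_+$ the variable $W$ decreases to zero, because monostability gives $u_+(W)>\gamma W$. Hence $\mathcal W^u$ arrives at the front $C^1$-close to $W^u(M_+)$.

The manifold $W^u(M_+)$ meets $\mathcal W^s$ transversally along $Q$, because the Melnikov integral for $c$ is $-\int e^{c\xi}Q'^2\neq0$. So $\mathcal W^u$ and $\mathcal W^s$ intersect transversally in a locally unique pulse.

The construction is uniform for $\eta\in[0,\bar\eta]$ and $\gamma$ in compact sets, and $s$ is uniformly bounded away from zero. Transversality and the analyticity of (6) give analytic dependence on the parameters. The passage along $M_+$ gives
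$$
\ell(\eta)=c_0\int_0^{w(\eta)}\frac{dW}{u_+(W)-\gamma W}.
$$
This proves Proposition 1.

### D. The pulse spectrum splits into those of front and back

The eigenvalue problem is
$$
\begin{aligned}
\lambda\phi&=\phi''+c\phi'+f'(U)\phi-\psi,\\
\lambda\psi&=j'+\epsilon(\phi-\gamma\psi),\qquad j=s\psi-\eta V\phi' .
\end{aligned}\tag{7}
$$
It is a first-order system for $Y=(\phi,\phi',j)$. At $\epsilon=0$ and a state $(u_\pm(w),w)$, its spatial exponents solve
$$
(\mu^2+c\mu+f'-\lambda)(\lambda-c\mu)+\eta w\mu^2=0 .\tag{8}
$$

For $\operatorname{Re}\lambda\ge0$, exactly one root has negative real part. This is explicit if $\eta w=0$ or $\lambda=0$. Otherwise put $\mu=ik$ and $\hat\lambda=\lambda-ick$, which gives
$$\hat\lambda^2+(k^2-f')\hat\lambda+\eta wk^2=0 .$$
Since $f'<0$, no root $\mu$ is imaginary, and the count follows by continuation. By compactness, the negative root $\mu$ remains strictly leftmost for bounded $\lambda$ slightly to the left of the imaginary axis, and for small $\epsilon$.

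Take the solution with $e^{-\mu\xi}\phi\to1$ at $+\infty$. The *Evans function* is the limit of $e^{-\mu\xi}\phi$ at $-\infty$, where $\mu$ is the leftmost root at the respective end. It is analytic in $\lambda$ and the parameters, and real for real $\lambda$ [14]. We denote it by $D$ for the pulse, and by $D_f$ and $D_b$ for the front and back at $\epsilon=0$.

For $\epsilon>0$, the dispersion relation at rest is $(\hat\lambda+k^2+a)(\hat\lambda+\epsilon\gamma)+\epsilon=0$. Thus the essential spectrum lies strictly in the left half-plane, and the zeros of $D$ with $\operatorname{Re}\lambda\ge0$ are exactly the eigenvalues there.

**Lemma 4.** *There are $r>0$ and $R>1$ such that, uniformly for $\eta\in[0,\bar\eta]$ and small $\epsilon$:*

*(a) No eigenvalue has $\operatorname{Re}\lambda\ge0$ and $|\lambda|\ge R$.*

*(b) On $\{\operatorname{Re}\lambda\ge-r,\ |\lambda|\le R\}$, the function $D$, divided by a zero-free analytic factor, tends uniformly to $D_fD_b$ as $\epsilon\to0$.*

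*(c) The only eigenvalue with $\operatorname{Re}\lambda\ge0$ and $|\lambda|\le r$ is $0$, and it is algebraically simple.*

*Proof.* (a) Linearize (2), with $\zeta=e^{\eta U}(\psi+\eta V\phi)$. This gives
$$\lambda\phi-\phi''-c\phi'=O(|\phi|+|\zeta|),\qquad \lambda\zeta-s\zeta'=O(|\phi|+|\phi'|+|\zeta|).$$
Use the supremum norm with weight $e^{K\xi}$, where $K$ is large and fixed. For large $|\lambda|$ an eigenfunction has finite norm, because $\mu\sim-\sqrt\lambda$. Integrating the second equation from $+\infty$ gives $\|\zeta\|\le\|\phi\|+\|\phi'\|$. The Green function of the first gives
$$\|\phi\|+\|\phi'\|\le C|\lambda|^{-1/2}(\|\phi\|+\|\zeta\|).$$
For large $|\lambda|$ the eigenfunction therefore vanishes.

(b) Let $\mathbf e$ be the eigenvector for $\mu$ with first component one, and let $\mathbf e^*$ be its dual. Cut out windows of length $2L$ around the front and the back. Below, $o(1)$ refers to $\epsilon\to0$ followed by $L\to\infty$.

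Outside the windows, the coefficients are uniformly close to slowly varying matrices with characteristic equation (8). Such a system has an exponential separation whose projections are close to the spectral ones [15]. Up to zero-free analytic scalar factors, three facts follow:

- The solution from $+\infty$ reaches the front window as $\mathbf e+o(1)$.
- The leftward transfer matrix across the excited domain is $\mathbf e\otimes\mathbf e^*+o(1)$.
- The functional that returns $D$ from data at the left end of the back window is $\mathbf e^*+o(1)$.

Since $\mu$ is the leftmost root, the normalized transfer matrices across the two windows are $D_f\,\mathbf e\otimes\mathbf e^*+o(1)$ and $D_b\,\mathbf e\otimes\mathbf e^*+o(1)$. In each factor the vectors are evaluated at the respective endpoints. Multiplying the five factors proves (b).

(c) For the back at $\lambda=0$, the decaying solution is, up to a constant, $(\phi,\psi)=(U',V')$ with $j=0$. Hence $D_b(0)=0$. Its $\lambda$-derivative has $j_\lambda=V-w$, and
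$$
\big[\sigma(U'\phi_\lambda'-U''\phi_\lambda)\big]'=\sigma U'\Big(U'+\frac{V-w}{s}\Big)>0 .
$$
The bracket vanishes at $+\infty$ and tends to a constant multiple of $D_b'(0)$ at $-\infty$. Thus $D_b'(0)\ne0$. The same calculation with $V=w=0$ applies to $D_f$.

By (b), for small $r$ the function $D$ has exactly two zeros in $|\lambda|\le r$. One is $0$, so the other is real.

If the second zero were also $0$, then $\partial_\lambda Y$ would decay at both ends. It would give a decaying solution of the variational equation of (6) with a nonzero change of $c$, contrary to transversality. The second zero therefore keeps its sign as $\eta$ and $\gamma$ vary. For $\eta=0$ and small $\gamma$ and $\epsilon$, the fast pulse has no unstable eigenvalue [3]. The sign is thus negative. ∎

### E. The back is unstable when the flow nearly keeps pace with it

**Lemma 5.** *For every $a\in(0,1/2)$ and all $\eta<\eta_*$ sufficiently close to $\eta_*$, the function $D_b$ has a zero in $(0,1/2)$.*

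*Proof.* Fix $\lambda>0$, and put $\Psi=j/\lambda$ and $q=\phi'-\Psi$. At $\epsilon=0$, Eq. (7) becomes
$$
\phi'=q+\Psi,\qquad q'=(\lambda-f')\phi-c\phi',\qquad s\Psi'=(\lambda+\eta V)\Psi+\eta Vq .\tag{9}
$$

*Step 1: the limit $\eta\to\eta_*$.* Outside $[\xi_1-1,\xi_2+1]$, the coefficients converge with uniform exponential tails. The decaying solution therefore converges at $\xi_2+1$, with $\Psi\to0$. To the left of that point, the last equation in (9) gives
$$|\Psi(\xi)|\le|\Psi(\xi_2+1)|+\sup_{[\xi,\,\xi_2+1]}|q| .$$
By Gronwall's inequality, $(\phi,q,\Psi)$ is bounded on compact sets. Along a subsequence, $(\phi,q)$ converges locally uniformly and $\Psi$ converges weakly.

On $(\xi_1,\xi_2)$, Lemma 3 and Eq. (3) show that $s$ and $s'$ tend to zero boundedly almost everywhere. Hence $s\Psi'=(s\Psi)'-s'\Psi\to0$ in distributions, and the limit satisfies $(\lambda+\eta_*V_*)\Psi=-\eta_*V_*q$.

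Outside this interval the limit solves $s_*\Psi'=\lambda\Psi$, with $s_*=c-\eta_*U_*'$. It vanishes on the right because it vanishes at $\xi_2+1$. It vanishes on the left because it is bounded and $\int^{\xi_1}d\xi/s_*=\infty$.

Consequently $D_b(\lambda)\to D_*(\lambda)$, the Evans function of
$$
\phi'=Bq,\qquad q'=(\lambda-f'(U_*))\phi-cBq,\qquad B=\frac{\lambda}{\lambda+\eta_*V_*}.\tag{10}
$$
It suffices to show that $D_*$ changes sign.

*Step 2: the sign of $D_*$.* Let $m_\pm=q/\phi$ for the solutions of (10) that decay at $\pm\infty$. They satisfy
$$m'=\lambda-f'(U_*)-B(m^2+cm).$$
If both remain finite up to $\xi_2$, the Wronskian shows that $D_*$ has the sign of $(m_--m_+)(\xi_2)$. At $\lambda=1/2>\max f'$ we have $m_->0>m_+$, so $D_*(1/2)>0$.

Now let $\lambda\downarrow0$. Outside $[\xi_1,\xi_2]$ we have $B=1$, and at $\lambda=0$ both solutions are multiples of $U_*'$. On $[\xi_1,\xi_2]$ put $m_0=-(cP+f(U_*))/P$. The identity $(e^{c\xi}\phi^2\partial_\lambda m)'=e^{c\xi}\phi^2$, valid where $B=1$, gives
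$$
(m_--m_0)(\xi_1)=\lambda I_-/P^2+o(\lambda),\qquad (m_+-m_0)(\xi_2)=-\lambda I_+/P^2+o(\lambda),
$$
where
$$
I_-=\int_{-\infty}^{\xi_1}e^{c(\xi-\xi_1)}U_*'^2\,d\xi,\qquad I_+=\int_{\xi_2}^{\infty}e^{c(\xi-\xi_2)}U_*'^2\,d\xi .
$$

Inside the interval $m_0'=-f'(U_*)$, so $\Delta=m_--m_0$ obeys
$$
\Delta'=\lambda-BV_*f(U_*)/P^2-B(2m_0+c+\Delta)\Delta .
$$
There $B\to0$ and $BV_*/\lambda\to1/\eta_*$, both boundedly almost everywhere. Using $U_*'=P$ and $\eta_*P=c$, we obtain $(m_--m_+)(\xi_2)=\lambda I/P^2+o(\lambda)$, with
$$
I=I_-+I_++P(u_2-u_1)-\frac{F(u_2)-F(u_1)}{c}.
$$

*Step 3: $I$ is negative.* By (5),
$$
\frac{F(u_2)-F(u_1)}c=\frac{F(1)}c+\int_0^{u_1}g_-+\int_{u_2}^1g_+\ \ge\ \frac{F(1)}c+I_- .
$$
For $\xi>\xi_2$ we have $(e^{c\xi}U_*')'=-e^{c\xi}f(U_*)<0$, so $I_+\le P(1-u_2)$. Finally, $P<g_0(u_1)$ and $F(1)/c_0=1/(6\sqrt2)$. Together these give
$$
I\le\frac1{\sqrt2}\Big(u_1(1-u_1)^2-\frac16\Big)\le\frac1{\sqrt2}\Big(\frac4{27}-\frac16\Big)<0 .\tag{11}
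$$
Thus $D_*(\lambda)<0$ for small $\lambda>0$. ∎

### F. Instability sets in below a universal coupling

Since $\eta_*\to\infty$ as $a\to0$, Lemma 5 leaves room for a very long stable range. A second argument excludes this.

**Lemma 6.** *There is an absolute constant $C_0$ such that $D_b$ has a zero in $(0,1/2)$ whenever $C_0\le\eta<\eta_*(a)$.*

*Proof.* Take any sequence with $\eta\to\infty$ and $\eta<\eta_*(a)$. It suffices to find such a zero along a subsequence. Since $P$ is bounded below when $a$ is, we have $a\to0$.

We have $0<U'<c/\eta$. So the mean of $V-f(U)=U''+cU'$ over any unit interval is $O(1/\eta)$, as is its value at the maximum of $V$. Since $V$ is monotone on each side of that maximum,
$$V=f(U)+O(1/\eta)$$
everywhere. Evaluating at $U=0$ and using $V\ge w$ gives $w=O(1/\eta)$.

Put $X=(\phi,-\phi',\Psi)$, and let a dot denote $-d/d\xi$. Then (9) reads
$$
\dot X_1=X_2,\qquad \dot X_2+\dot X_3=(\lambda-f')X_1+cX_2,\qquad s\dot X_3=\eta VX_2-\lambda X_3 .
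$$
Where $\lambda\ge f'(U)$ this system is cooperative, so it preserves the positive and the negative octant. Near $+\infty$ the decaying solution lies in the positive octant, with limiting direction $\big(1,-\mu,\eta w\mu/(c\mu-\lambda)\big)$. If it lies in either octant near $-\infty$, it does not decay there, and $D_b$ has the corresponding sign. In particular $D_b(\Lambda)>0$ for $\Lambda=\max f'$, which tends to $1/3$.

Now take $\lambda=\Lambda-\eta^{-1/2}$. Translate so that $U(0)=u_i$, and set $y=-\eta^{-3/4}\xi$. On a fixed window $|y|\le y_0$, with $y_0>1$, we have $V\to2/27$ and $s=cw/V\to0$. Since $f'(u)=\Lambda-3(u-u_i)^2$ and $c^2\to1/2$,
$$\eta^{1/2}(\lambda-f'(U))\to\tfrac32y^2-1 .$$
Outside the window $\lambda>f'(U)$. The variables $N=\eta^{-1/4}(X_2+X_3)$ and $J=\eta^{3/4}X_2$ satisfy
$$
\begin{aligned}
&\phi_y=J,\qquad N_y=\big(\tfrac32y^2-1+o(1)\big)\phi+o(1)J,\\
&s\eta^{-7/4}J_y=\big(\tfrac13+o(1)\big)N-\big(\tfrac2{27}+o(1)\big)J+o(1)\phi .
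\end{aligned}
$$

Normalize $\phi+N=1$ at $y=-y_0$. Positivity gives $0\le J\le\eta$ there. By the last equation, this initial value contributes $O(\eta^{-3/4})$ to $\int|J|\,dy$. The rest of $J$ is an average of $\frac92N+o(|\phi|+|N|)$ over a vanishing range of $y$.

Gronwall's inequality and compactness now show that, along a subsequence, $(\phi,N)$ converges uniformly and $J(y_0)-\frac92N(y_0)\to0$. The limit is a nonzero solution of
$$
-\phi_{yy}+\tfrac{27}4y^2\phi=\tfrac92\phi,\qquad \phi_y=\tfrac92N,\tag{12}
$$
with $\phi,\phi_y\ge0$ at $-y_0$.

The first two levels of this harmonic oscillator are $3\sqrt3/2$ and $9\sqrt3/2$, and $9/2$ lies between them. The solution that is positive and decaying at $-\infty$ therefore changes sign once and tends to $-\infty$. As $y_0\to\infty$, all nonzero solutions with nonnegative data at $-y_0$ converge to it in direction. The quadrant $\phi,\phi_y<0$ is invariant for $y>1$. So for a large fixed $y_0$, all these solutions have $\phi,\phi_y<0$ at $y_0$.

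Hence $X$ leaves the window in the negative octant, and $D_b(\Lambda-\eta^{-1/2})<0<D_b(\Lambda)$. ∎

Lemmas 5 and 6 provide $\eta_1<\eta_*$, with $\eta_1\le C_0$, such that $D_b$ has a zero in $(0,1/2)$ for all $\eta\in[\eta_1,\eta_*)$. Lemma 4(b), Rouché's theorem and the compactness of $[\eta_1,\bar\eta]$ prove Theorem 2(i).

### G. The first loss of stability is oscillatory

For the front, and for the back at $\eta=0$, the decaying solution of (7) has $j=0$. What remains is a Sturm–Liouville problem whose zero mode has one sign. Hence, for small $\eta$, the product $D_fD_b$ has no zeros with $\operatorname{Re}\lambda\ge0$ and $r\le|\lambda|\le R$. By Lemma 4, for $\eta\le\delta$ the only eigenvalue of the pulse in the closed right half-plane is $0$.

Fix a small $\epsilon$, and let $\eta_H$ be the infimum of the unstable couplings. These form an open set containing $\eta_1$. So $\delta\le\eta_H<\eta_1$, and no pulse with $\eta\le\eta_H$ is unstable.

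Let $\mathcal C$ be the set of couplings at which there is a nonzero imaginary eigenvalue. By Lemma 4 its modulus lies in $[r,R]$. We claim that $\mathcal C$ has no accumulation point in $[0,\eta_H]$.

Suppose otherwise, and let $\eta'>0$ be the smallest one. By reality, $D(\lambda,\eta)$ and $D(-\lambda,\eta)$ have common zeros for a sequence $\eta\to\eta'$, converging to some $i\omega'$. The resultant of their Weierstrass polynomials at $(i\omega',\eta')$ is analytic in $\eta$, so it vanishes identically. Thus $D$ has a pair of zeros $\pm\lambda\ne0$ for every $\eta$ near $\eta'$. For $\eta<\eta'$ neither has positive real part, so both are imaginary. An interval below $\eta'$ then lies in $\mathcal C$, contradicting minimality.

So there are no nonzero imaginary eigenvalues for $\eta\ne\eta_H$ near $\eta_H$. Just above $\eta_H$, the number of unstable eigenvalues is therefore constant, and it is positive. As $\eta\downarrow\eta_H$ they tend to points $\pm i\omega$ with $r\le\omega\le R$. Choose one such frequency as $\omega_H$. This proves Theorem 2(ii).

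### H. The oscillatory instability generates time-periodic pulses

The transport term loses a derivative, and the crossing may be degenerate, so the classical Hopf theorem does not apply. We use (2) to obtain a compact fixed-point problem. In this subsection constants may depend on $\epsilon$.

Let $\theta=\omega t\in\mathbb T$, and let $\nu=(\eta,\omega)$ be close to $\nu_H=(\eta_H,\omega_H)$. Denote by $C^k_\kappa$ the functions on $\mathbb R\times\mathbb T$ whose $\xi$-derivatives up to order $k$ are continuous and $O(e^{-\kappa|\xi|})$, with norm $\|\cdot\|_k$. Take $\kappa>0$ much smaller than $\epsilon\gamma$ and than the decay rates of the pulse and of its eigenfunctions with $\operatorname{Re}\lambda\ge0$.

Let $\mathcal X$ be the product of $\mathbb R$ with the closure in $C^2_\kappa$ of the compactly supported functions. Shifts in $\theta$ act continuously and isometrically on $\mathcal X$. With $Z=Ve^{\eta U}$, write
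$$u=U+\tilde u,\qquad z=Z+\tilde z,\qquad c=c_\eta+\tilde c .$$
The unknown is $\chi=(\tilde u,\tilde c)$, in a small ball of $\mathcal X$.

*Step 1: solving the transport equation.* The second equation of (2) is
$$
\omega\tilde z_\theta-(c-\eta u_\xi)\tilde z_\xi+\beta\tilde z=S,\tag{13}
$$
where $\beta=-\Gamma_z(U,U',Z)$ and
$$S=(\tilde c-\eta\tilde u_\xi)Z'+\Gamma(u,u_\xi,z)-\Gamma(U,U',Z)+\beta\tilde z .$$
Characteristics move to the left, with speed bounded above and away from zero. The time integrals of $|\beta-\epsilon\gamma|$, $|\beta'|$ and $|u_{\xi\xi}|$ along them are therefore uniformly bounded. Integration along characteristics from $t=-\infty$ inverts the left side of (13), with a kernel of size $O(e^{-\epsilon\gamma(t-t')})$. This inverse is bounded on $C^0_\kappa$ and on $C^1_\kappa$.

The source obeys $\|S\|_1\le C(\|\chi\|+\|\tilde z\|_1^2)$, and it has a small Lipschitz constant in $\tilde z$. Contraction gives a unique small solution, with $\|\tilde z\|_1\le C\|\chi\|$. Equation (13) then bounds $\|\tilde z_\theta\|_0$ as well.

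Subtracting equations shows that $\tilde z\in C^0_\kappa$ depends continuously on $(\nu,\chi)$. It also shows that the solution $\tilde z_{\rm lin}$ of the linearized equation satisfies
$$
\|\tilde z_{\rm lin}\|_1\le C\|\chi\|,\qquad\|\tilde z-\tilde z_{\rm lin}\|_0\le C\|\chi\|^2 .\tag{14}
$$

*Step 2: a compact map.* Put
$$
\mathcal T=\omega\partial_\theta-c\partial_\xi+\epsilon\gamma,\quad \mathcal H=\omega\partial_\theta-c\partial_\xi-\partial_\xi^2+a,\quad \mathcal G=(\mathcal H+\epsilon\mathcal T^{-1})^{-1}.
$$
The operator $\mathcal G$ gives the periodic response of (1) linearized at rest. It is bounded on $C^0_\kappa$ and $C^0_{2\kappa}$ for the following reason.

In the laboratory frame that linear system generates an analytic semigroup. Its resolvent reduces to the inverse of $-\partial_x^2+\lambda+a+\epsilon/(\lambda+\epsilon\gamma)$, which exists for $\operatorname{Re}\lambda\ge-\epsilon\gamma/2$. The semigroup therefore decays like $e^{-\epsilon\gamma t/2}$, while the change of frame costs at most $e^{2\kappa ct}$.

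Moreover, $\mathcal G$ commutes with $\partial_\xi$ and equals $\mathcal H^{-1}(1-\epsilon\mathcal T^{-1}\mathcal G)$. By heat kernel estimates it maps $C^1_\kappa$ into $C^{5/2}_\kappa$. In this space the $\xi$-derivatives up to order two are Hölder continuous, with exponents $1/2$ in $\xi$ and $1/4$ in $\theta$ and the same weight. The resolvent identity shows that $\mathcal G$ and $\mathcal T^{-1}$ are Lipschitz in $(\omega,c)$ as maps $C^1_\kappa\to C^0_\kappa$.

The first equation of (2) is $u=\mathcal G\mathcal N$, where
$$\mathcal N=f(u)+au+(1-e^{-\eta u})z-(z-\epsilon\mathcal T^{-1}u).$$
This function is bounded in $C^1_\kappa$. It is also bounded in $C^0_{2\kappa}$, because $f(u)+au$, $(1-e^{-\eta u})z$ and
$$\mathcal Tz-\epsilon u=-\eta u_\xi z_\xi+\Gamma-\epsilon(u-\gamma z)$$
are all at least quadratic. By interpolation and the Arzelà–Ascoli theorem, the map
$$
\mathcal K(\nu,\chi)=\Big(\mathcal G\mathcal N-U,\ \ \tilde c+\iint\tilde u\,U'\,d\xi\,d\theta\Big)
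$$
is continuous and compact into $\mathcal X$. It commutes with shifts in $\theta$, and its fixed points give classical solutions of (1).

The steady equation for $U$ gives
$$
\mathcal G\mathcal N-U=\mathcal G\big[f(u)-f(U)+a\tilde u-(e^{-\eta u}z-V)+\tilde cU'+\epsilon\mathcal T^{-1}\tilde u\big].
$$
Let $\mathcal A(\nu)\chi$ be the formal linearization of $\mathcal K$. By (14), the remainder is $O(\|\chi\|^2)$ in $C^0_\kappa$ and $O(\|\chi\|)$ in $C^{5/2}_\kappa$. Interpolation yields
$$
\mathcal K(\nu,\chi)=\mathcal A(\nu)\chi+O(\|\chi\|^{6/5}).\tag{15}
$$
Hence $\mathcal A(\nu)$ is compact. The same interpolation shows that it is norm-continuous in $\nu$.

*Step 3: winding numbers.* On functions independent of $\theta$, the operator $1-\mathcal A$ is invertible. Indeed, for an element of its kernel, Lemma 4(c) forces $\tilde c=0$ and $\tilde u\in\mathbb RU'$. The second component of $\mathcal A$ then gives $\tilde u=0$.

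On the $n$th Fourier mode, $\omega\partial_\theta$ becomes $\lambda=in\omega$. The resulting operator extends analytically in $\lambda$. For $\operatorname{Re}\lambda\ge0$, it has a nonzero fixed vector exactly when $\lambda$ is an eigenvalue of (7).

Split $\mathcal X=E\oplus E'$ by the Riesz projection of $\mathcal A(\nu_H)$ at $1$. The space $E$ is finite-dimensional and contains only modes $n\ge1$. For $\nu$ in a small rectangle $\Sigma$ centered at $\nu_H$, linear block elimination turns $\chi=\mathcal K$ into
$$
M(\nu)\alpha=\mathcal R_1,\qquad\chi'=\mathcal R_2,\qquad(\alpha,\chi')\in E\times E' .\tag{16}
$$
The maps $\mathcal R_j$ are compact, equivariant and $o(\|\alpha\|+\|\chi'\|)$. By Sec. II G, $M(\nu)$ is invertible for $\nu\ne\nu_H$.

The block of $M$ on mode $n$ has determinant $\Delta_n(in\omega,\eta)$, where $\Delta_n(\lambda,\eta)$ is analytic in $\lambda$ near $in\omega_H$. Extend the rectangle $\{(in\omega,\eta):\nu\in\Sigma\}$ to a small box in $\operatorname{Re}\lambda\ge0$. If the $\eta$-side of $\Sigma$ is short enough, $\Delta_n$ has no zeros on the three other faces parallel to the $\eta$-axis.

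The winding number $d_n$ of the block along $\partial\Sigma$, suitably oriented, is then the number of zeros on the face $\eta>\eta_H$ minus the number on the face $\eta<\eta_H$. The second number is zero. Hence
$$
d_n\ge0\ \text{ for all } n,\qquad d_1>0 .\tag{17}
$$

*Step 4: a solution of every small amplitude.* We solve (16) with $\|\alpha\|=\rho$ and $\|\chi'\|\le\rho$. Approximate $\mathcal R_2$ by a Schauder projection onto the span of finitely many trigonometric polynomials in $\theta$, and average over $\mathbb T$. This gives equivariant approximations of finite rank. By compactness it suffices to solve these, so we may take $E'$ finite-dimensional.

Write $E=\mathbb C^k$, where the coordinate $\alpha_j$ has frequency $n_j\ge1$. For $\tau\in S^{2k-1}$, let $\alpha$ be the positive multiple of $(\tau_j^{n_j})_j$ that has norm $\rho$. The circle acts freely on $\tau$. Equation (16) is then the zero set of a section of an oriented vector bundle over the compact oriented manifold
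$$\Sigma\times\big(S^{2k-1}\times\{\|\chi'\|\le\rho\}\big)/\mathbb T ,$$
and the rank of the bundle equals the dimension of the base.

For small $\rho$, the section is homotopic on the boundary, without zeros, to $(M(\nu)\alpha,\chi')$. Loops of invertible complex matrices are classified by the winding number of their determinant. Regard $\nu$ as a complex number, with the orientation used in (17). We can then deform the boundary values further to
$$\big((\pi_j(\nu)\,\tau_j^{n_j})_j,\ \chi'\big),$$
where the polynomials $\pi_j$ have altogether $\sum_n d_n$ distinct simple roots inside $\Sigma$.

This section has $\sum_n d_n>0$ isolated zeros. Each has positive index, since in projective coordinates the section is holomorphic in $(\nu,\tau)$ and is the identity in $\chi'$. The relative Euler number is therefore positive, and (16) has a solution.

These solutions satisfy $\|\chi'\|=o(\rho)$ and $M(\nu)\alpha=o(\rho)$. Thus $\nu\to\nu_H$ and $\|\chi\|/\rho\to1$ as $\rho\to0$. This proves Theorem 2(iii).

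### I. The back breathes while the front keeps its velocity

By (15) and compactness, every sequence $\rho\to0$ has a subsequence along which
$$
\tilde u/\rho\to\hat u=\operatorname{Re}\sum_{1\le n\le R/r}\phi_n(\xi)e^{in\theta}\ne0\qquad\text{in }C^2_\kappa .
$$
Each nonzero $\phi_n$ is the first component of an eigenfunction $Y_n$ with eigenvalue $in\omega_H$.

Let $I_b$ and $I_f$ be the two intervals on which $\frac14\le U\le\frac12$. Their lengths, and $|U'|$ on them, are bounded above and below independently of $\epsilon$. By the implicit function theorem, the level points are displaced by
$$-\rho\,\hat u/U'+o(\rho).\tag{18}$$

The constants below are independent of $\epsilon$. On the imaginary segment $r\le|\lambda|\le R$, the function $|D_f|$ is bounded below. By the proof of Lemma 4(b), $Y_n$ therefore leaves the front close to the direction $\mathbf e$, and stays close to it across the excited domain. That domain has length of order $1/\epsilon$, and $\operatorname{Re}\mu$ is uniformly negative on it. After decreasing $\delta$,
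$$\sup_{I_f}|Y_n|\le e^{-2\delta/\epsilon}\sup_{I_b}|Y_n| .$$

A solution of (7) whose first component vanishes on an interval vanishes identically. Compactness of the coefficients on $I_b$ thus gives $\sup_{I_b}|Y_n|\le C\sup_{I_b}|\phi_n|$. Each $\phi_n$ is a Fourier coefficient of $\hat u$, and there are at most $R/r$ of them. Hence
$$
\sup_{I_f\times\mathbb T}|\hat u|\le Ce^{-2\delta/\epsilon}\sup_{I_b\times\mathbb T}|\hat u|,\qquad \sup_{I_b\times\mathbb T}|\hat u|>0 .
$$
Since $\hat u$ has mean zero in $\theta$, its oscillation in $\theta$ is comparable to its supremum. Equation (18) now proves Theorem 2(iv). ∎

## III. Conclusion

For slow recovery, the control of pulse width found in Ref. [5] has an intrinsic limit. Steady fast pulses exist with arbitrarily small rescaled width, but each rescaled width below $\ell(\eta_1)>0$ belongs to a pulse that is unstable for small $\epsilon$. The flow narrows the pulse by compressing the controller in its back, and the same compression destabilizes the back. For low thresholds this happens after only a small fraction of the range of couplings in which steady pulses exist.

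At the first instability the model acquires pulses whose width oscillates, with a period much shorter than the duration of the pulse. The separation of width and velocity survives in these solutions, since the front responds to the motion of the back only at an exponentially small level.

The bifurcation result is local, and the admissible amplitudes may depend on $\epsilon$. We have not quantified how small $\epsilon$ must be or computed $C_0$. It also remains open on which side of $\eta_H$ the breathing pulses lie, and whether they are stable.
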